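# Predefined-Time Cooperative Target Capture in 3D over Switched Connected Graphs with Gains Linear in the Swarm Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leaderless simultaneous capture of a stationary target in 3D by $n$ constant-speed interceptors. The network switches arbitrarily among connected undirected graphs, and the time-to-go estimates carry bounded errors with bounded rate. The existing design for this setting prescribes a gain that can grow like $n^3$. We propose a one-sided cooperative command that enforces agreement in time-to-go within a predefined time, with gains at most linear in $n$. Without errors, the gain condition is necessary and sufficient for this command over all connected graphs. It is then also within a factor of four of the best possible among attractive protocols bounded by the same nonlinearity. We determine the optimal error-free gain of the existing symmetric protocol within a factor of $\pi^2/8$, and find that it is quadratic in $n$. The proposed command is nonsingular before capture for every initial geometry. Capture is exactly simultaneous if, at the first capture, no error exceeds the corresponding straight-line flight time. The lateral acceleration is not assumed to be bounded.

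## I. Introduction

A swarm can reach a target simultaneously by agreeing on its time-to-go. Engagements are short and links change, so the agreement should be completed by a chosen time $T_s$ however the network switches. The gain needed for this guarantee determines how the design scales with the swarm.

Sinha and Kumar [1] addressed this problem in 3D with uncertain time-to-go. Their main theorem builds on the edge-based protocol of Aldana-López et al. [2], and prescribes the gain
$$P\ge \frac{\gamma}{T_s}\,\frac{\underline E}{\underline\lambda_2}. \tag{1}$$
Here $\gamma$ depends only on the nonlinearity, while $\underline E$ and $\underline\lambda_2$ are the smallest edge count and algebraic connectivity among the admissible graphs. If paths are admissible, $\underline E/\underline\lambda_2\sim n^3/\pi^2$. For disturbance-free networks, [3] removes the edge count by letting the nonlinearity depend on the network size. The factor $1/\underline\lambda_2\sim n^2/\pi^2$ remains.

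Other work treats complementary aspects. Max-consensus, in which early vehicles wait for late ones, is used for simultaneous arrival in [4], over switching graphs in [5], and under curvature limits in [6]. Nonsingular predefined-time guidance with field-of-view limits is given in [7]. On fixed graphs, cut conditions under which a signum coupling absorbs bounded mismatches are known from [8], [9]. We borrow both the one-sided idea and the cut condition. To our knowledge, a linear predefined-time gain under arbitrary switching and persistent errors has not been established, nor have matching lower bounds.

Our contributions, all for switching among connected undirected graphs, are

- a command that replaces $\underline E/\underline\lambda_2$ in (1) by at most $n-1$, plus an additive gain proportional to the error rate and at most linear in $n$ (Theorem 1),
- a capture guarantee for this command from every initial geometry, under a terminal condition on the errors (Theorem 1), with the smallest possible signum gain (Theorem 2),
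- a lower bound showing that linear growth is optimal in a broad class of protocols (Theorem 3), and
- nearly matching bounds for the protocol of [1], [2], which show that retuning it cannot give linear growth (Theorem 4).

Section II formulates the problem, and Section III derives and analyzes the command. Section IV compares the gains numerically, and Section V concludes.

## II. Background and Problem Formulation

Interceptor $i\in\mathcal V=\{1,\dots,n\}$, $n\ge2$, moves in $\mathbb R^3$ at constant speed $V_i>0$ and starts at range $r_i(0)>0$. As in [1], its control is the acceleration normal to its velocity.

Fix a plane containing the target, the initial position and the initial velocity of interceptor $i$. We command a lateral acceleration $a_i$ in this plane; the pitch and yaw commands are its components along the body axes. The trajectory then stays in the plane, so this reduction is exact. Orient the plane so that the signed lead angle satisfies $\sigma_i(0)\in[0,\pi]$. The kinematics are
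$$\dot r_i=-V_i\cos\sigma_i,\qquad \dot\sigma_i=\frac{V_i\sin\sigma_i}{r_i}+\frac{a_i}{V_i}. \tag{2}$$

**Problem.** Design distributed commands $a_i$ that make the time-to-go estimates agree within a predefined time $T_s$ and lead to simultaneous capture.

**Assumption 1.** The active graph is a measurable function of time with values in a family $\mathbb G$ of connected simple undirected graphs on $\mathcal V$.

Let $\mathcal N_i$ be the current neighborhood of $i$, and let $\partial S$ be the set of edges leaving $S\subset\mathcal V$. Define
$$c=\min|\partial S|,\qquad h=\min\frac{n|\partial S|}{|S|(n-|S|)},$$
with minima over all graphs in $\mathbb G$ and all nonempty proper subsets $S$. Thus $c$ is the smallest edge connectivity, and $h/2$ is the smallest minimum density in the sense of [9]. Connectedness gives $c\ge1$ and $h\ge n/\lfloor n^2/4\rfloor\ge4/n$. Testing the Laplacian on indicator vectors gives $h\ge\underline\lambda_2$.

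We keep the nonlinearity of [1], [2],
$$\phi(s)=(\alpha s^p+\beta s^q)^k,\qquad \alpha,\beta,p,q,k>0,\quad kp<1<kq.$$
The constant in (1) is $\gamma=\int_0^\infty ds/\phi(s)<\infty$, evaluated in closed form in [2].

**Lemma 1.** There is a constant $K>0$, depending only on $\phi$, such that for all $x,y\ge0$,
$$1+K\phi(x+y)\le\big(1+K\phi(x)\big)\big(1+K\phi(y)\big). \tag{3}$$

*Proof.* The ratio $s\phi'(s)/\phi(s)$ increases from $kp$ to $kq$. Let $s_*$ be the point where it equals one. Then $\phi(s)/s$ decreases on $(0,s_*]$ and is smallest at $s_*$.

Let $0<x\le y$. If $x+y\le s_*$, then $\phi(x+y)\le\phi(x)+\phi(y)$. Otherwise $y>s_*/2$, and $x\le s_*\phi(x)/\phi(s_*)$ gives $x/y\le2\phi(x)/\phi(s_*)$. By convexity of $u\mapsto(1+u)^{kq}$ on $[0,1]$,
$$\phi(x+y)\le(1+x/y)^{kq}\phi(y)\le\phi(y)+(2^{kq}-1)\frac xy\,\phi(y).$$
In both cases $\phi(x+y)\le\phi(x)+\phi(y)+K\phi(x)\phi(y)$ with $K=2(2^{kq}-1)/\phi(s_*)$. This is equivalent to (3). ∎

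Any $K>0$ satisfying (3) may be used below.

**Lemma 2.** Fix a graph in $\mathbb G$. Let $|\delta_i|\le d$ for all $i$, and let $\bar\delta$ be the mean of the $\delta_i$. For $y\in\mathbb R^n$, put $D(y)=\sum_{\text{edges }ij}|y_i-y_j|$. Then, for every $S\subset\mathcal V$,
$$\Big|\sum_{i\in S}(\delta_i-\bar\delta)\Big|\le\frac{2d}{h}|\partial S|. \tag{4}$$
Moreover,
$$\Big|\sum_iy_i(\delta_i-\bar\delta)\Big|\le\frac{2d}{h}D(y),\qquad D(y)\ge c\,(\max y-\min y). \tag{5}$$

*Proof.* The sum in (4) equals $\frac1n\sum_{i\in S,\,j\notin S}(\delta_i-\delta_j)$, whose modulus is at most $2d|S|(n-|S|)/n$. For (5), apply (4) and $|\partial S|\ge c$ to $S=\{i:y_i>\theta\}$, and integrate over $\min y\le\theta<\max y$. ∎

We will often use the following standard fact.

**(F)** Two absolutely continuous functions have equal derivatives almost everywhere (a.e.) on the set where they coincide. In particular, the maximum of finitely many such functions has, a.e., the derivative of every function attaining it.

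## III. Cooperative Target Capture Guidance

The nominal time-to-go in [1] lies between $r_i/V_i$ and $\frac76r_i/V_i$. Since $|\dot r_i|\le V_i$, no command can equalize these values by time $T_s$ when the initial ranges differ sufficiently. A guarantee for every geometry therefore needs a different expression. We take
$$t_{\mathrm{go}_i}=\tau_i+w_i,\qquad \tau_i=\frac{r_i}{V_i}f(\sigma_i),\qquad f(\sigma)=1+2d+\frac{\varepsilon}{4-\sigma}, \tag{6}$$
on the domain $r_i>0$, $\sigma_i<4$. Here $\varepsilon>0$ is arbitrary and $w_i$ is an unknown error. The number $4$ matters only because it lies between $\pi$ and $3\pi/2$.

**Assumption 2.** Each $w_i$ is a continuous function of time and possibly of the state. Along solutions it is absolutely continuous, with $|w_i|\le w_{\max}$ and $|\dot w_i|\le d<1$.

The proposed command is
$$a_i=\frac{V_i^2}{r_if'(\sigma_i)}\Big[u_i-1+f(\sigma_i)\cos\sigma_i-f'(\sigma_i)\sin\sigma_i\Big], \tag{7}$$
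$$u_i=\sum_{j\in\mathcal N_i}\Big[P\max\Big\{1,\frac{\tau_0}{\tau_i}\Big\}\,\phi\big((t_{\mathrm{go}_j}-t_{\mathrm{go}_i})_+\big)+\rho s_{ij}+\rho\chi_i\Big]. \tag{8}$$
Here $x_+=\max\{x,0\}$, $s_{ij}=\operatorname{sign}(t_{\mathrm{go}_j}-t_{\mathrm{go}_i})$, and $\chi_i$ is the indicator of $\sigma_i<0$. The signum gain $\rho\ge0$ corresponds to the product $\mathscr P\mu$ in [1].

The term in $\phi$ only delays an interceptor. The term $\chi_i$ stops an interceptor that is flying straight at the target from trying to arrive earlier. The constant $\tau_0>0$ is arbitrary, and its factor acts only when $\tau_i<\tau_0$, to prevent premature capture.

At discontinuities we allow any $s_{ij}=-s_{ji}\in[-1,1]$ and any $\chi_i\in[0,1]$. A *solution* is a locally absolutely continuous trajectory satisfying the resulting inclusion a.e., which covers all Filippov solutions. The inclusion is measurable in time, upper semicontinuous in the state and locally bounded, with compact convex values. Hence solutions exist, and they can be continued as long as they stay in a compact subset of the domain [10, §7].

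Differentiating (6) along (2) and (7) gives
$$\dot\tau_i=u_i-1,\qquad \frac{r_if'(\sigma_i)}{V_i}\,\dot\sigma_i=u_i-1+f(\sigma_i)\cos\sigma_i. \tag{9}$$
Put $\xi_i=t+t_{\mathrm{go}_i}$ and $\delta_i=\dot w_i$. Then
$$\dot\xi_i=\sum_{j\in\mathcal N_i}\Big[P\phi\big((\xi_j-\xi_i)_+\big)+\rho s_{ij}\Big]+\nu_i+\delta_i, \tag{10}$$
where $\nu_i\ge0$ collects the remaining terms of (8). The next lemma is the source of the linear gain.

**Lemma 3.** Let $\xi$ satisfy (10) on $[0,T)$ under Assumption 1, with $\nu_i\ge0$ and $|\delta_i|\le d$. Suppose that, a.e., every index $i$ attaining $M=\max_j\xi_j$ satisfies $\nu_i=0$ or $\dot\xi_i\le\bar\delta$. If $\rho\ge2d/h$ and $P>2K\rho$, then $\dot M\le\bar\delta$ a.e., and $\xi_1=\dots=\xi_n$ at every $t<T$ with
$$t\ge\frac{(n-1)\gamma}{c\,(P-2K\rho)}.$$

*Proof.* Let $S$ be the set of maximizers. By (F), $\dot M=\dot\xi_i$ for all $i\in S$, a.e. If some $i\in S$ has $\nu_i>0$, then $\dot M\le\bar\delta$ by hypothesis. Otherwise, sum (10) over $S$. The terms in $\phi$ vanish and the internal signum terms cancel, so (4) gives
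$$|S|(\dot M-\bar\delta)=-\rho|\partial S|+\sum_{i\in S}(\delta_i-\bar\delta)\le0.$$

The lags $z_i=M-\xi_i\ge0$ therefore satisfy
$$\dot z_i\le-\sum_{j\in\mathcal N_i}\Big[P\phi\big((z_i-z_j)_+\big)+\rho s_{ij}\Big]-(\delta_i-\bar\delta).$$
Consider the Lyapunov function
$$\mathscr V=\sum_i\Omega(z_i),\qquad \Omega(z)=\int_0^z\omega(s)\,ds,\qquad \omega=\frac1{1+K\phi},$$
and put $y_i=\omega(z_i)>0$. On an edge with $z_i\ge z_j$, inequality (3) gives $y_j\le y_i\big(1+K\phi(z_i-z_j)\big)$. Hence
$$y_i\,\phi(z_i-z_j)\ge\frac{|y_i-y_j|}{K}.$$
In $\dot{\mathscr V}=\sum_iy_i\dot z_i$, the signum terms contribute at most $\rho D(y)$ by antisymmetry. The errors contribute at most $\rho D(y)$ by (5). Thus
$$\dot{\mathscr V}\le-\Big(\frac PK-2\rho\Big)D(y)\le-c\Big(\frac PK-2\rho\Big)\big(1-\omega(R)\big),$$
where $R=\max_iz_i$. The last step uses (5) and $\min_iz_i=0$.

Since some $z_i$ vanishes, $\mathscr V\le(n-1)\Omega(R)$. So there is a unique $\zeta\in[0,R]$ with $(n-1)\Omega(\zeta)=\mathscr V$. It is locally absolutely continuous in time because $\Omega'>0$. Now
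$$1-\omega(R)\ge1-\omega(\zeta)=K\phi(\zeta)\omega(\zeta),\qquad \dot{\mathscr V}=(n-1)\omega(\zeta)\dot\zeta.$$
Cancelling $\omega(\zeta)$ yields
$$(n-1)\dot\zeta\le-c\,(P-2K\rho)\,\phi(\zeta).$$
By the definition of $\gamma$, $\zeta$ reaches zero within the stated time and remains there. Finally, $\zeta=0$ means that every $z_i$ vanishes. ∎

We can now state the main result.

**Theorem 1.** Consider (2) with the command (6)–(8) under Assumptions 1 and 2. Let
$$\rho\ge\frac{2d}{h},\qquad P\ge\frac{(n-1)\gamma}{c\,T_s}+2K\rho. \tag{11}$$
For all speeds, initial ranges and initial headings, every maximal solution has the following properties.

1. It is defined on $[0,T_f)$, where $T_f$ is the first time at which an interceptor reaches the target, and
$$\frac{\min_it_{\mathrm{go}_i}(0)-w_{\max}}{1+d}\le T_f\le\frac{\max_it_{\mathrm{go}_i}(0)+w_{\max}}{1-d}.$$
The commands are bounded on compact subsets of $[0,T_f)$.
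2. If $T_f>T_s$, all time-to-go estimates agree on $[T_s,T_f]$.
3. If $|w_i(T_f)|\le r_i(T_f)/V_i$ for all $i$, then all interceptors reach the target at $T_f$. This holds also when $T_f\le T_s$.
4. For arbitrary admissible errors with $T_f>T_s$, one has $r_i(T_f)\le2V_iw_{\max}$ for all $i$. In this case capture is simultaneous if and only if $w_1(T_f)=\dots=w_n(T_f)$.

In particular, the gains
$$\rho=\frac{nd}2,\qquad P=\frac{(n-1)\gamma}{T_s}+nKd$$
work for every family of connected graphs.

*Proof.* Let $[0,T_f)$ be the maximal interval of existence. Values at $T_f$ denote left limits.

*Step 1: the lead angles stay nonnegative.* If $\sigma_i<0$, then $\chi_i=1$, so $u_i\ge0$. Also $f(\sigma)\cos\sigma>1$ near $\sigma=0$. By (9), $\dot\sigma_i>0$ a.e. whenever $\sigma_i$ is negative and close to zero. Hence $\sigma_i\in[0,4)$ throughout.

*Step 2: agreement.* At a maximizer of $\xi$, the terms in $\phi$ vanish, so $\nu_i=\rho|\mathcal N_i|\chi_i$. If this is positive, then $\sigma_i=0$ by Step 1. By (F), $\dot\sigma_i=0$ a.e. on that set, and (9) gives $u_i=1-f(0)<-2d$. Therefore, at almost every such time,
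$$\dot\xi_i=u_i+\delta_i<-d\le\bar\delta. \tag{12}$$
Lemma 3 applies. It gives agreement from $T_s$ onward, together with $\max_i\xi_i(t)\le\max_i\xi_i(0)+dt$. Summing (10) over the minimizers similarly gives $\min_i\xi_i(t)\ge\min_i\xi_i(0)-dt$.

*Step 3: the solution ends only by capture.* By Step 2,
$$0<\tau_i(t)\le\max_jt_{\mathrm{go}_j}(0)+w_{\max}-(1-d)t,$$
which gives the upper bound on $T_f$. Each $\tau_i$ is bounded, and $\dot\tau_i\ge-1-\rho n$. Hence $\tau_i(T_f)$ exists. So do $r_i(T_f)$ and $w_i(T_f)$, because these functions are Lipschitz.

Suppose that $\tau_i(T_f)>0$, so that $\tau_i\ge\underline\tau>0$ on $[0,T_f)$. Whenever $r_i<V_i\underline\tau/f(\pi/2)$, equation (6) forces $\sigma_i\in(\pi/2,4)$, and then $\dot r_i>0$. Consequently
$$r_i\ge\min\{r_i(0),\,V_i\underline\tau/f(\pi/2)\}>0.$$
It follows that $f(\sigma_i)=V_i\tau_i/r_i$ is bounded, so $\sigma_i$ stays away from $4$.

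If this held for every $i$, the state would remain in a compact subset of the domain, contradicting maximality. Thus $S=\{i:\tau_i(T_f)=0\}$ is nonempty. Since $r_i\le V_i\tau_i$, the set $S$ consists exactly of the interceptors that reach the target at $T_f$.

The lower bound on $\min_i\xi_i$, applied to a member of $S$, gives the lower bound on $T_f$. The commands are locally bounded on the domain because $f'>0$. This proves statements 1 and 2.

*Step 4: simultaneity.* Assume the hypothesis of statement 3. For $i\in S$ we have $w_i(T_f)=0$, so $t_{\mathrm{go}_i}(T_f)=0$. For $j\notin S$,
$$t_{\mathrm{go}_j}(T_f)\ge\big(1-1/f(0)\big)\tau_j(T_f)>0.$$
Suppose that $S\ne\mathcal V$. Then there is $g>0$ such that $t_{\mathrm{go}_j}-t_{\mathrm{go}_i}\ge g$ near $T_f$ for all $i\in S$ and $j\notin S$. Every active graph has an edge leaving $S$. (A cut edge is also used to exclude premature arrival in [6].) Hence, a.e. near $T_f$,
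$$\frac{d}{dt}\sum_{i\in S}\tau_i\ge-n-\rho n^2+\frac{P\tau_0\phi(g)}{\max_{i\in S}\tau_i}.$$
The right side tends to $+\infty$. The positive sum on the left is therefore eventually increasing and cannot tend to zero. This contradiction proves statement 3.

If $T_f>T_s$, agreement gives $\tau_j(T_f)=w_i(T_f)-w_j(T_f)$ for $i\in S$ and every $j$. This proves statement 4. ∎

For $n\ge3$, the factor $(n-1)/c$ never exceeds $\underline E/\underline\lambda_2$. If $\mathbb G$ contains a noncomplete graph, then $\underline E\ge n-1$, and $\underline\lambda_2\le c$ by Fiedler's inequality [11]. If $\mathbb G$ contains only the complete graph, the two factors are $1$ and $(n-1)/2$. The additional term $2K\rho$ vanishes with $d$ when $\rho=2d/h$.

Statement 4 shows that some terminal condition on the errors is unavoidable. The condition in statement 3 permits errors that persist until capture, such as $w_i=\epsilon_ir_i/V_i$ with $|\epsilon_i|\le d$.

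Such errors also explain why no acceleration bound is claimed. Under bounded acceleration, simultaneous capture forces $\sigma_i\to0$ and $r_i/V_i\sim T_f-t$. Then $t_{\mathrm{go}_i}/(T_f-t)\to f(0)+\epsilon_i$, so exact agreement up to capture is impossible when the $\epsilon_i$ differ. The same obstruction applies to the time-to-go of [1].

We next examine how far (11) can be relaxed, beginning with the signum gain.

**Theorem 2.** Let $w_{\max}>0$ and $\rho<2d/h$. There are a fixed graph in $\mathbb G$ and errors satisfying Assumption 2 for which, whatever $P>0$, no solution of (2), (6)–(8) maintains agreement on any time interval.

*Proof.* Take a graph and a set $S$ attaining $h$. Let $\delta_i=d\,\varsigma(t)$ on $S$ and $\delta_i=-d\,\varsigma(t)$ elsewhere, with $w(0)=0$. Here $\varsigma$ is a $\pm1$ square wave fast enough to keep $|w_i|\le w_{\max}$.

Suppose that agreement holds on an interval. Averaging (10) shows that the common derivative is $\bar\delta+\frac1n\sum_i\nu_i\ge-d$. Step 1 and (12) do not use (11), so (12) forces $\nu=0$ a.e. Summing (10) over $S$ now gives
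$$\frac{2d|S|(n-|S|)}{n}=\Big|\sum_{i\in S}(\delta_i-\bar\delta)\Big|\le\rho|\partial S|.$$
This says $\rho\ge2d/h$, a contradiction. ∎

The same cut argument applies to the symmetric protocol (15) below. On a path with even $n$, it requires $\rho\ge nd/2$. The condition $\rho>d/\sqrt{\underline\lambda_2}$ stated in [1] is thus too weak for componentwise error bounds. In [2], the corresponding bound is on the Euclidean norm of the disturbance vector, which gives a sufficient $\rho$ of order $n^{3/2}d$ on paths.

For the gain $P$, a lower bound already follows from the error-free case. Consider protocols
$$\dot\xi_i=v_i+\rho\sum_{j\in\mathcal N_i}s_{ij}, \tag{13}$$
$$-P_-\sum_{j\in\mathcal N_i}\phi\big((\xi_i-\xi_j)_+\big)\le v_i\le P_+\sum_{j\in\mathcal N_i}\phi\big((\xi_j-\xi_i)_+\big), \tag{14}$$
with $P_+>0$ and $P_-\ge0$. We call these protocols *attractive*. The inputs $v_i$ may come from any causal rule for which solutions exist, even one using memory, labels or global information. The *worst-case agreement time* is the supremum of the first agreement time over initial values, switching signals and solutions.

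**Theorem 3.** Suppose that $\mathbb G$ contains every path through all the vertices. For each $1\le m<n$, the worst-case agreement time of (13)–(14) is at least
$$\int_0^\infty\frac{ds}{\Phi(s)},\qquad \Phi(s)=\frac{P_+\phi(s)+\rho}{m}+\frac{P_-\phi(s)+\rho}{n-m}.$$
Piecewise constant switching signals suffice for this bound.

*Proof.* Start a set $A$ of $m$ agents at $0$, and its complement $B$ at $R>0$. Summing (13) over the maximizers and over the minimizers shows that all values remain in $[0,R]$. Hence $|\dot\xi_i|\le C$, with $C$ independent of the switching.

Fix $s_0\in(0,R)$ and $\Delta>0$ with $2C\Delta<s_0$. At each multiple of $\Delta$, choose a lowest agent $a\in A$ and a highest agent $b\in B$. For the next period, activate a path that runs through $A$, crosses the edge $ab$, and runs through $B$.

We claim that each group has spread at most $C\Delta$ as long as $\max_A\xi<\min_B\xi$. The minimizers in $A$ have no lower neighbors, so $\min_A\xi$ is nondecreasing. When $a$ is not a maximizer in $A$, those maximizers have no higher neighbors, so $\max_A\xi$ has nonpositive derivative a.e. When $a$ is a maximizer in $A$, the spread is at most the rise of $\xi_a$ during the current period, hence at most $C\Delta$. The spread therefore has nonpositive derivative a.e. where it exceeds $C\Delta$, and it starts at zero. The argument for $B$ is symmetric.

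Let $Y$ be the mean over $B$ minus the mean over $A$. The groups can meet only when $Y\le2C\Delta<s_0$. Until $Y$ first equals $s_0$, the gap on $ab$ is at most $Y+2C\Delta$, and all other gaps are at most $C\Delta$. Summing (13) over each group gives
$$-\dot Y\le\Phi(Y+2C\Delta)+(P_++P_-)\phi(C\Delta).$$
The first agreement time is thus at least
$$\int_{s_0}^R\frac{ds}{\Phi(s+2C\Delta)+(P_++P_-)\phi(C\Delta)}.$$
Let $\Delta\to0$, then $s_0\to0$ and $R\to\infty$. ∎

For families containing all such paths, Theorem 3 has three consequences.

- **The constant in Theorem 1 is exact when $d=\rho=0$.** Take $w=0$ and ranges so large that $\tau_i\ge\tau_0$ over the interval considered. Then (8) satisfies (14) with $P_+=P$ and $P_-=0$. With $m=n-1$, the lower bound is $(n-1)\gamma/P$. Agreement by $T_s$ is therefore guaranteed if and only if $P\ge(n-1)\gamma/T_s$.
- **No attractive protocol gains more than a factor of four when $\rho=0$.** Taking $P_\pm=P$ and $m=\lfloor n/2\rfloor$ shows that $P\ge(n-1)\gamma/(4T_s)$ is necessary.
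- **Linear growth remains necessary when $\rho=O(n)$.** The same choice requires $\int_0^\infty ds\big/\big(\frac Pn\phi(s)+\frac\rho n\big)\le8T_s$. For fixed $T_s$, Fatou's lemma then keeps $P/n$ bounded away from zero.

It remains to ask whether a sharper analysis of the existing protocol could give the same result. With its coupling taken in the attractive direction, as in [2], the error dynamics of [1] are
$$\dot\xi_i=\sum_{j\in\mathcal N_i}\big(P\phi(|\xi_j-\xi_i|)+\rho\big)s_{ij}+\delta_i. \tag{15}$$
Put $I(\rho)=\int_0^\infty ds/(P\phi(s)+\rho)$, so that $I(0)=\gamma/P$, and put $\lambda=2-2\cos(\pi/n)$.

**Theorem 4.** Consider (15) under Assumption 1, with $|\delta_i|\le d$.

(a) If $\rho\ge2d/h$, agreement holds from time $\frac n{2h}I(\rho-2d/h)$ onward. In particular, $P\ge n\gamma/(2hT_s)$ suffices for agreement by $T_s$.

(b) On a fixed path with $\delta=0$, the worst-case agreement time is at least $I(\rho)/\lambda$.

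*Proof.* (a) Let $x$ be $\xi$ minus its mean. Write $x(S)=\sum_{i\in S}x_i$ and $b_m=m(n-m)/2$, and define
$$W=\max_{\emptyset\ne S\ne\mathcal V}\frac{x(S)}{b_{|S|}}.$$
Since $x(\mathcal V\setminus S)=-x(S)$, we have $W\ge0$, with equality only at agreement. Moreover, $x(S')\le Wb_{|S'|}$ for every subset $S'$, including $\emptyset$ and $\mathcal V$.

Suppose that $W>0$. Let $S$ attain the maximum, and put $m=|S|$. For $i\in S$ and $j\notin S$,
$$x_i=x(S)-x(S\setminus\{i\})\ge W(b_m-b_{m-1}),$$
$$x_j=x(S\cup\{j\})-x(S)\le W(b_{m+1}-b_m).$$
Because $2b_m-b_{m-1}-b_{m+1}=1$, every edge leaving $S$ has $x_i-x_j\ge W$. By (F) and (4),
$$b_m\dot W\le-|\partial S|\big(P\phi(W)+\rho-2d/h\big).$$
Since $|\partial S|\ge2hb_m/n$, integration proves (a).

(b) Number the agents along the path, and start all gaps $g_\ell=\xi_{\ell+1}-\xi_\ell$ at $R>0$. Let $J_\ell=(P\phi(|g_\ell|)+\rho)s_{\ell,\ell+1}$, with $J_0=J_n=0$. Then
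$$\dot g_\ell=J_{\ell+1}-2J_\ell+J_{\ell-1}.$$
A negative smallest gap would have $J_\ell\le J_{\ell\pm1}$, hence a nonnegative derivative. So all gaps remain nonnegative.

Let $T$ be the first agreement time. Before $T$, some gap is positive. By (F), $\dot g_\ell=0$ a.e. where $g_\ell=0$. Thus $J$ is affine in $\ell$ across each maximal run of zero gaps, with nonnegative end values that are not both zero. It follows that $J_\ell>0$ for all $1\le\ell<n$, a.e. If $\rho=0$, the solution is $C^1$ and this argument applies at every $t\in(0,T)$, so no gap vanishes before $T$.

Put $H(g)=\int_0^gds/(P\phi(s)+\rho)$. In either case, $H(g_\ell)$ is locally absolutely continuous on $[0,T)$, with derivative $\dot g_\ell/J_\ell$ a.e. Let $e_\ell=\sin(\pi\ell/n)$. The arithmetic–geometric mean inequality, used as in the classical Picone inequality, gives
$$\sum_{\ell=1}^{n-1}e_\ell^2\,\frac{J_{\ell+1}+J_{\ell-1}}{J_\ell}\ge2\sum_{\ell=1}^{n-2}e_\ell e_{\ell+1}=2\cos\frac\pi n\sum_{\ell=1}^{n-1}e_\ell^2.$$
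Hence the mean of the $H(g_\ell)$ with weights $e_\ell^2$ decreases at rate at most $\lambda$. It starts at $H(R)$ and ends at zero, so $T\ge H(R)/\lambda$. Let $R\to\infty$. ∎

Since $h\ge\underline\lambda_2$ and $\underline E\ge n/2$, the gain in (a) is never larger than (1). For the family of all connected graphs with $d=0$, the worst-case agreement time $T^*$ satisfies
$$\frac{I(\rho)}{\lambda}\le T^*\le\frac{\lfloor n^2/4\rfloor}{2}\,I(\rho).$$
The two bounds differ by a factor less than $\pi^2/8$, because $\lambda<\pi^2/n^2$. When $\rho=O(n)$, part (b) and Fatou's lemma show that agreement by $T_s$ requires $\liminf P/n^2\ge\gamma/(\pi^2T_s)$. The symmetric protocol thus needs a quadratic gain, whereas (8) needs only a linear one.

## IV. Numerical Comparison

The table lists the normalized gain $PT_s/\gamma$ for $d=\rho=0$. The entries are evaluations of the formulas above, not simulation results. The first row uses the three five-vertex topologies of [1], for which $\underline E=5$, $\underline\lambda_2\approx0.519$, $c=1$ and $h=5/6$.

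| Graph family | Condition (1) | Symmetric protocol, sufficient | Symmetric protocol, necessary | Theorem 1 |
|---|---|---|---|---|
| Topologies of [1] | 9.64 | 3 | – | 4 |
| All connected, $n=20$ | 772 | 50 | 40.6 | 19 |
| All connected, $n=100$ | $1.00\times10^5$ | 1250 | 1013 | 99 |

The symmetric columns concern only the error dynamics (15). The last column also carries the capture guarantee of Theorem 1.

## V. Conclusions

We obtained predefined-time agreement in time-to-go over arbitrarily switching connected undirected graphs, under bounded errors of bounded rate, with gains linear in the number of interceptors. This order is optimal among attractive protocols whose signum gain is $O(n)$, and the symmetric protocol cannot attain it. The command is nonsingular before capture from every initial geometry, and capture is simultaneous under the stated terminal condition on the errors. The analysis does not impose acceleration or field-of-view limits, and it does not cover directed links. Whether the additive term $2K\rho$ in (11) can be removed remains open.
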